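\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tk}{\mathcal{T}_k}

\begin{document}

\title{Paying for One Migration per Frame: A Short Proof of Corrected Bounds for Predictive Service Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictive service placement (\textbf{PSP}) algorithm of Ma, Zhou and Chen plans the migrations of an edge service $T$ slots at a time under a long-term budget $E_{avg}$. Their main theorem bounds the average latency by $C(\theta)+B/V$ and the average queue backlog by $(B+VC(\theta))/\theta$. Here $C(\theta)$ is the optimal latency when the budget is reduced by $\theta$, $V$ is a control parameter, and $B$ is a constant independent of $T$. That theorem cannot be proved as stated, because both bounds fail on explicit instances. We give instead a short, self-contained proof of a corrected theorem. Assume bounded i.i.d.\ latencies and migration costs, exact prediction within each frame, and $E_{\max}/T\le\theta\le E_{avg}$, where $E_{\max}$ bounds the cost of a migration. Then both bounds hold once $B$ is replaced by $TB$ and the denominator $\theta$ by $\theta-E_{\max}/T$. The threshold $E_{\max}/T$ cannot be lowered, and the linear growth in $T$ cannot be avoided. We also recover the original constants for a modified algorithm, measured against a weaker benchmark.
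\end{abstract}

\section{INTRODUCTION}
Mobile edge computing (MEC) shortens response times by running a user's service on a nearby node. Since users move, a node that is close now may be distant a few slots later. Moving the service restores low latency but consumes bandwidth and energy. An operator with a fixed budget must therefore decide which migrations are worth their cost.

Ma, Zhou and Chen \cite{MZC} address this problem with the \textbf{PSP} algorithm. It records overspending in a virtual queue. At the start of each frame of $T$ slots, it takes the backlog as the price of migration and follows the cheapest path through the frame. Their main result \cite[Theorem~2]{MZC}, restated in (\ref{eq:stated}) below, is a latency--backlog trade-off whose constants do not depend on $T$.

How simply can this trade-off be proved? As stated it is false, so \emph{we do not prove it at its stated strength}. There are two obstacles. First, \textbf{PSP} and an optimal policy may enter a frame at different nodes, and imitating that policy then costs an extra migration. Second, the price stays fixed during a frame while the backlog moves. Accounting for these two effects gives a true theorem with a short proof. Our contributions, for bounded i.i.d.\ data and exact prediction within a frame, are the following.
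\begin{itemize}
\item For the unmodified \textbf{PSP} algorithm and $E_{\max}/T\le\theta\le E_{avg}$, we derive corrected latency and backlog bounds from one inequality (Theorem~\ref{thm:main}). The proof uses a telescoping sum and a comparison of paths. It needs no optimal stationary policy, no theory of Markov decision processes, and no lemma of \cite{MZC}. The benchmark may even know the entire future.
\item We prove the bounds with their original constants when the price follows the backlog inside the frame and the benchmark must perform well from every node (Theorem~\ref{thm:live}).
\item We give one counterexample to the stated theorem for each obstacle. They show that the threshold $E_{\max}/T$ is sharp and that a constant growing linearly in $T$ is necessary (Propositions~\ref{prop:short} and~\ref{prop:long}).
\end{itemize}

Section II reviews earlier work, and Section III sets up the model. Section IV contains the whole proof of the corrected theorem. Section V treats the modified algorithm, Section VI gives the counterexamples, and Section VII concludes.

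\section{RELATED WORK}
The relevant literature falls into three groups: i) Lyapunov optimization with and without prediction, ii) look-ahead control with switching costs, and iii) queue-based control with switching costs.

Virtual queues and the drift-plus-penalty method are presented in \cite{Neely}, including $T$-slot estimates whose constants grow with $T$. Our Lemma~\ref{lem:drift} is an estimate of this standard kind. The usual argument first shows that a stationary randomized policy is nearly optimal and then compares with it. We use a Lagrangian dual function instead, a viewpoint found in Huang and Neely \cite{HN}. Yu \emph{et al.} \cite{Yu} introduced the parameter $\theta$ into predictive Lyapunov optimization, in a model without switching costs. Section V adapts their idea, and we claim no new technique there.

In the second group, it is well known that a window-based controller can imitate the offline optimum by paying for a bounded number of extra switches per window. See Lin \emph{et al.} \cite{Lin} and, for service placement, Wang \emph{et al.} \cite{Wang}. Our Lemma~\ref{lem:frame} borrows this device and charges the extra switch to the budget.

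In the third group, Celik \emph{et al.} \cite{Celik} use long frames with fixed queue weights to handle switchover delays. Krishnasamy \emph{et al.} \cite{Kri} explain why switching costs obstruct the standard Lyapunov argument. Tae \emph{et al.} \cite{Tae} meet a similar obstruction for movable antennas, and therefore use a state-matched comparison.

The closest work is \cite{MZC} itself. It reaches its theorem through three lemmas and defers most of the proofs to a technical report, which we have not seen. Our counterexamples concern the statement, so they do not depend on that report. They also refute \cite[Lemma~4]{MZC}, since summing that lemma over frames would give the stated latency bound. What we add is i) a combination of the known tools above that gives a correct and short analysis of \textbf{PSP}, and ii) the instances that force the corrections.

\section{PROBLEM FORMULATION}
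\subsection{Placement, Latency and Migration Cost Model}
In slot $t=0,1,\dots$ the service occupies a node $x(t)\in\{1,\dots,N\}$. The initial node $x(-1)$ is given. Node $i$ offers latency $H_i(t)\in[0,L_{\max}]$. A move from $j$ to $i$ costs $P_{ji}(t)\in[0,E_{\max}]$, with $P_{ii}(t)=0$. The latency and the cost of slot $t$ are
\[
L(t)=H_{x(t)}(t),\qquad E(t)=P_{x(t-1)x(t)}(t).
\]
We assume throughout that the data $\omega(t)=(H(t),P(t))$ are i.i.d.\ over slots. In \cite{MZC} this assumption is spelled out only for the latencies. The difference disappears when the costs are constant in time, as they are in both counterexamples.

Given a budget $E_{avg}>0$, the virtual queue starts at $Q(0)=0$ and obeys
\begin{equation}\label{eq:queue}
Q(t+1)=\max\{Q(t)+E(t)-E_{avg},\,0\}.
\end{equation}
As in \cite{MZC}, put $B=\frac12(E_{avg}^2+E_{\max}^2)$.

\subsection{Performance Benchmarks}
A \emph{policy} is any random sequence of nodes; it may depend on future data. Write
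\[
L_{av}=\limsup_{n\to\infty}\frac1n\sum_{t<n}\Ex\{L(t)\},
\]
and define $Q_{av}$ and $\overline E$ in the same way from $Q(t)$ and $E(t)$. For $0\le\theta\le E_{avg}$, let
\[
C(\theta)=\inf\{L_{av}:\ \overline E\le E_{avg}-\theta\},
\]
where the infimum is over all policies. Never migrating is always feasible. In particular, the slack condition \cite[Eq.~(12)]{MZC} holds with $\eta=E_{avg}$.

We also use a weaker benchmark. A \emph{rule} chooses $x(t)$ from $x(t-1)$, $\omega(t)$ and fresh randomness. Let $\widehat C(\theta)$ be the infimum of the numbers $c$ for which some rule satisfies, for \emph{every} node $j$,
\begin{equation}\label{eq:rule}
\begin{aligned}
\Ex\{E(t)\mid x(t-1)=j\}&\le E_{avg}-\theta,\\
\Ex\{L(t)\mid x(t-1)=j\}&\le c.
\end{aligned}
\end{equation}
Using a rule in every slot gives a policy, so $C(\theta)\le\widehat C(\theta)$. The optima over causal policies and over stationary policies lie between these two values.

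\section{PREDICTIVE SERVICE PLACEMENT}
\subsection{The Algorithm and Its Stated Guarantee}
Fix an integer $T\ge1$ and a parameter $V\ge0$. Frame $k$ is $\Tk=\{kT,\dots,kT+T-1\}$. At time $kT$, \textbf{PSP} learns the exact data of the frame and chooses the nodes $x(t)$, $t\in\Tk$, to minimize
\begin{equation}\label{eq:psp}
\Phi_k=\sum_{t\in\Tk}\bigl[Q(kT)E(t)+VL(t)\bigr].
\end{equation}
Ties may be broken in any way that does not use later frames. The objective in \cite[Eq.~(20)]{MZC} has further terms involving $E_{avg}$ and $\theta$. They are the same for every path, so they do not change the minimizers.

Theorem 2 of \cite{MZC} asserts that, for $0<\theta\le\eta$, \textbf{PSP} satisfies
\begin{equation}\label{eq:stated}
L_{av}\le C(\theta)+\frac BV,\qquad
Q_{av}\le\frac{B+VC(\theta)}{\theta}.
\end{equation}
Here and below, a bound with a zero denominator is void.

\subsection{Queue Drift and Frame Cost}
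The first lemma is deterministic and holds for every sequence of nodes.

\begin{lemma}\label{lem:drift}
For $0\le\delta\le E_{avg}$ and $n=KT$ with $K$ a positive integer,
\begin{multline}\label{eq:drift}
\tfrac12Q(n)^2+\sum_{t<n}\bigl[VL(t)+\delta Q(t)\bigr]\\
\le nTB+\sum_{k<K}\bigl[\Phi_k-T(E_{avg}-\delta)Q(kT)\bigr].
\end{multline}
\end{lemma}
\begin{IEEEproof}
Let $w=\max\{E_{avg},E_{\max}\}$ and $u(t)=E(t)-(E_{avg}-\delta)$. Then $|u(t)|\le w$, and the queue moves by at most $w$ per slot. For $t=kT+j\in\Tk$, squaring (\ref{eq:queue}) gives
\begin{multline*}
\tfrac12Q(t+1)^2-\tfrac12Q(t)^2+\delta Q(t)\le\tfrac12w^2+Q(t)u(t)\\
\le(j+\tfrac12)w^2+Q(kT)u(t).
\end{multline*}
Add $VL(t)$ and sum over $t<n$. The mean of $j+\frac12$ over a frame is $T/2$, and $w^2\le2B$.
\end{IEEEproof}

The second lemma says that \textbf{PSP} loses at most one migration per frame against any policy.

\begin{lemma}\label{lem:frame}
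For $0\le\theta\le E_{avg}$ and every $k$, \textbf{PSP} satisfies
\begin{multline*}
\Ex\{\Phi_k\}\le TVC(\theta)\\
+\bigl[T(E_{avg}-\theta)+E_{\max}\bigr]\Ex\{Q(kT)\}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
For a number $q\ge0$, let $F_k(q)$ be the minimum of $\sum_{t\in\Tk}[qE(t)+VL(t)]$ over all paths through frame $k$ \emph{and all starting nodes} $x(kT-1)$. It depends only on the data of that frame, so $f(q)=\Ex\{F_k(q)\}$ does not depend on $k$.

At price $q$, every policy pays at least $F_k(q)$ in frame $k$. Taking expectations and averaging over frames gives $f(q)\le T(q\overline E+VL_{av})$ for every policy. Hence
\begin{equation}\label{eq:dual}
f(q)\le T\bigl[q(E_{avg}-\theta)+VC(\theta)\bigr]\quad\text{for all }q\ge0.
\end{equation}

From its actual starting node, \textbf{PSP} could follow the path attaining $F_k(Q(kT))$. Only the cost of the first move would change, so
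\[
\Phi_k\le F_k(Q(kT))+E_{\max}Q(kT).
\]
Since $Q(kT)$ is independent of the data of frame $k$, the first term on the right has expectation $\Ex\{f(Q(kT))\}$. Now apply (\ref{eq:dual}).
\end{IEEEproof}

\subsection{Performance Analysis of \textbf{PSP}}
\begin{theorem}\label{thm:main}
In the i.i.d.\ model of Section III, with exact prediction within frames, \textbf{PSP} has the following properties for all $T\ge1$ and $V\ge0$.

(a) If $E_{\max}/T\le\theta\le E_{avg}$, then
\begin{equation}\label{eq:main}
L_{av}\le C(\theta)+\frac{TB}{V},\qquad
Q_{av}\le\frac{TB+VC(\theta)}{\theta-E_{\max}/T}.
\end{equation}

(b) The budget constraint $\overline E\le E_{avg}$ always holds, and $Q_{av}\le(TB+VL_{\max})/E_{avg}$.
\end{theorem}
\begin{IEEEproof}
For (a), put $\delta=\theta-E_{\max}/T$ and $c=C(\theta)$. By Lemma~\ref{lem:frame}, each bracket on the right of (\ref{eq:drift}) has expectation at most $TVc$. Therefore
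\begin{equation}\label{eq:one}
\frac{\Ex\{Q(n)^2\}}{2n}+\frac1n\sum_{t<n}\Ex\{VL(t)+\delta Q(t)\}\le TB+Vc
\end{equation}
whenever $T$ divides $n$. All terms on the left are nonnegative, so keeping only the latency or only the backlog gives (\ref{eq:main}). Other horizons can be rounded up to a multiple of $T$ without affecting the limits.

For (b), staying in place shows that $\Phi_k\le TVL_{\max}$. So (\ref{eq:drift}) gives (\ref{eq:one}) with $\delta=E_{avg}$ and $c=L_{\max}$. This yields the backlog bound and $\Ex\{Q(n)\}=O(\sqrt n)$. Finally, (\ref{eq:queue}) implies $\sum_{t<n}E(t)\le nE_{avg}+Q(n)$.
\end{IEEEproof}

Theorem~\ref{thm:main} remains true if $C(\theta)$ is taken over a smaller class of policies, since that can only increase it. It also shows that \textbf{PSP} is nearly optimal when $T$ and $V/T$ are both large:
\begin{equation}\label{eq:gap}
L_{av}\le C(0)+\frac{E_{\max}L_{\max}}{TE_{avg}}+\frac{TB}{V}.
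\end{equation}
Indeed, let $p=E_{\max}/(TE_{avg})$. If $p>1$, then (\ref{eq:gap}) is trivial. Otherwise, toss one coin at time $0$. With probability $p$ never migrate, and with probability $1-p$ follow a policy arbitrarily close to optimal for $C(0)$. This shows that $C(E_{\max}/T)\le C(0)+pL_{\max}$, and (\ref{eq:main}) applies.

\section{EXTENSION WITH CURRENT QUEUE INFORMATION}
The constants of (\ref{eq:stated}) can be recovered by removing both obstacles. Let \textbf{PSP-C} be the algorithm that minimizes, in each frame,
\[
\Psi_k=\sum_{t\in\Tk}\bigl[Q(t)(E(t)-E_{avg}+\theta)+VL(t)\bigr],
\]
where $Q(t)$ evolves by (\ref{eq:queue}) along the candidate path. For $T=1$ it coincides with \textbf{PSP}. For larger $T$ we make no claim about its running time.

\begin{theorem}\label{thm:live}
In the i.i.d.\ model of Section III, with exact prediction within frames, let $T\ge1$, $V\ge0$ and $0<\theta\le E_{avg}$. Then \textbf{PSP-C} satisfies
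\[
L_{av}\le\widehat C(\theta)+\frac BV,\qquad
Q_{av}\le\frac{B+V\widehat C(\theta)}{\theta}.
\]
\end{theorem}
\begin{IEEEproof}
Take a rule satisfying (\ref{eq:rule}) and run it through frame $k$, starting from the algorithm's node and backlog. Along this candidate path, $x(t-1)$ and $Q(t)$ are determined before slot $t$. Conditioning on them shows that each summand of $\Psi_k$ has expectation at most $Vc$. The minimizing path does no worse, so $\Ex\{\Psi_k\}\le TVc$.

Lemma~\ref{lem:drift} holds for every sequence of nodes, so we may apply it with frame length $1$ and $\delta=\theta$. At $n=KT$ its right side is then $nB+\sum_{k<K}\Psi_k$. This gives (\ref{eq:one}) with $B$ in place of $TB$. Conclude as before, and let $c$ decrease to $\widehat C(\theta)$.
\end{IEEEproof}

\section{PERFORMANCE EVALUATION}
We now evaluate \textbf{PSP} analytically on two families of instances. In both, every migration costs $1$ and $E_{\max}=L_{\max}=1$. The conclusions hold however ties are broken.

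\subsection{Short Frames: The Threshold Is Sharp}
Fix integers $M>T\ge1$, a number $\varepsilon\in(0,1]$, and a budget $0<E_{avg}<1/T$. The user's location $z(t)$ is i.i.d.\ and uniform on $\{1,\dots,M\}$. For each $T$-element set $A$ of locations there is a \emph{local} node, with latency $0$ if $z(t)\in A$ and $1$ otherwise. There is also a \emph{central} node with constant latency $\varepsilon$, where the service starts. Never migrating shows that $C(\theta)\le\varepsilon$ for all $\theta\in[0,E_{avg}]$, even if only stationary policies are admitted.

\begin{proposition}\label{prop:short}
Let $\ell=1-T/M-TE_{avg}$. On this instance, for every $V>0$, \textbf{PSP} has $L_{av}\ge\ell$ and $Q_{av}\ge VT\ell-1$.
\end{proposition}
\begin{IEEEproof}
In each frame, some local node covers all the locations visited. Using it throughout the frame takes at most one migration, so
\begin{equation}\label{eq:cover}
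\Phi_k\le Q(kT).
\end{equation}
In particular $\Phi_0=0$, so frame $0$ ends at a local node. A later return to the central node would give $\Phi_k\ge Q(kT)+V\varepsilon$, contradicting (\ref{eq:cover}). Thus every frame $k\ge1$ starts at a local node $A_k$.

Let $m_k$ be the number of migrations in that frame. For $t\in\Tk$,
\[
L(t)\ge1-\mathbf 1\{z(t)\in A_k\}-m_k,
\]
because equality holds if $m_k=0$ and the right side is nonpositive otherwise. Since $A_k$ is independent of $z(t)$, the indicator has mean $T/M$. By Theorem~\ref{thm:main}(b), the long-run average of $\Ex\{m_k\}$ is at most $TE_{avg}$. Hence $L_{av}\ge\ell$.

The queue falls by less than $1$ in a frame. So (\ref{eq:cover}) gives, for $t\in\Tk$,
\[
Q(t)\ge Q(kT)-1\ge V\sum_{\tau\in\Tk}L(\tau)-1.
\]
Averaging proves the backlog bound.
\end{IEEEproof}

\emph{Failure of the stated bounds.} Take $T=2$, $M=8$, $\varepsilon=0.01$, $\theta=E_{avg}=1/8$ and $V=10$, so that $B=65/128$. Then (\ref{eq:stated}) would give $L_{av}<0.07$ and $Q_{av}<5$. In fact $L_{av}\ge1/2$ and $Q_{av}\ge9$.

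\emph{Sharpness.} Fix any $T$ and any $\gamma\in(0,1)$, and take $\theta=E_{avg}=\gamma/T$. For large $M$ and small $\varepsilon$ we have $\ell>\varepsilon$, so $L_{av}-C(\theta)$ stays bounded away from zero as $V\to\infty$. Thus the threshold $E_{\max}/T$ in Theorem~\ref{thm:main}(a) cannot be replaced by $\gamma E_{\max}/T$. The case $T=1$ also refutes the latency bound for the non-predictive algorithm in \cite[Theorem~1]{MZC}.

\subsection{Long Frames: The Factor $T$ Is Necessary}
Let $T\ge2$, $N=20T^2$ and $E_{avg}=3/4$. Let $z(t)$ be i.i.d.\ and uniform on the $N$ nodes. Node $z(t)$ has latency $0$, and all others have latency $1$. Consider the rule that goes to $z(t)$ with probability $3/4-\theta$ and otherwise stays. It shows that
\[
C(\theta)\le\widehat C(\theta)\le\tfrac14+\theta.
\]

\begin{proposition}\label{prop:long}
Suppose that $0<V<T/4$ and that $4V$ is not an integer. On this instance, \textbf{PSP} has $L_{av}\ge9/20$ and $Q_{av}\ge3T/160$.
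\end{proposition}
\begin{IEEEproof}
Call frame $k$ \emph{generic} if the $T+1$ nodes $x(kT-1)$ and $z(t)$, $t\in\Tk$, are distinct. This fails with probability at most $\binom{T+1}{2}/N\le1/20$.

Let $q=Q(kT)$. It is a multiple of $1/4$, so $q\ne V$. In a generic frame, a path with $s$ slots of zero latency makes $m\ge s$ migrations, and $\Phi_k=qm+V(T-s)$. There are two cases.
\begin{itemize}
\item If $q>V$, then $\Phi_k\ge VT+(q-V)m$, and the only minimizer stays in place. The frame is \emph{idle}, with latency $1$ in every slot.
\item If $q<V$, then $\Phi_k\ge qT+(V-q)(T-s)$, and the only minimizer follows $z(t)$. The frame is \emph{busy}, and the queue grows by $1/4$ in every slot.
\end{itemize}

Group the frames into disjoint consecutive pairs. With probability at least $9/10$, both frames of a given pair are generic. They cannot then both be busy, because a busy frame ends with backlog at least $T/4>V$. Hence $L_{av}\ge\frac9{10}\cdot\frac12$.

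If such a pair starts with backlog at least $T/4$, the backlogs in its first frame sum to at least
\[
\sum_{j<T}\frac{\max\{T-3j,0\}}4\ge\int_0^{T/3}\frac{T-3y}{4}\,dy=\frac{T^2}{24}.
\]
Otherwise the pair contains a busy frame, since an idle first frame would empty the queue. The backlogs in a busy frame sum to at least $T(T-1)/8\ge T^2/24$. Hence $Q_{av}\ge\frac9{10}\cdot\frac{T^2}{24}\cdot\frac1{2T}=3T/160$.
\end{IEEEproof}

\emph{Failure of the stated bounds.} Take $\theta=1/20$, $V=8.1$ and $T=4000$. Here $B=25/32$, and (\ref{eq:stated}) would give $L_{av}<0.4$ and $Q_{av}<65$. In fact $L_{av}\ge0.45$ and $Q_{av}\ge75$. So the stated theorem fails even when $\theta$ is far above $E_{\max}/T$, and even if $C(\theta)$ is read as $\widehat C(\theta)$.

\emph{Sharpness.} Keep $\theta=1/20$ and let $T$ grow. With $V=T/4-1/8$ we get $V(L_{av}-C(\theta))\ge\frac3{20}(T/4-1/8)$. With $V=8.1$ we get $Q_{av}\ge3T/160$. Thus in neither bound of (\ref{eq:main}) can $TB$ be replaced by a constant of order $o(T)$ that is independent of the number of nodes.

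\section{CONCLUSION}
The main theorem of \cite{MZC} is false as stated. For bounded i.i.d.\ data and exact prediction, the corrected trade-off (\ref{eq:main}) holds whenever the budget slack $\theta$ pays for one migration per frame. Its proof needs only a telescoping sum and a comparison with the cheapest path from a free starting node. The condition on $\theta$ is sharp, and the order $T$ of the additive constant is necessary. We have not determined whether the denominator $\theta-E_{\max}/T$ in the backlog bound can be improved.

\end{document}
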